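# How Many Score Functions Does Online Detection of LLM-Generated Texts Need? Lower Bounds for Tests of Mean Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Wang (2024) detect an LLM online by betting against the hypothesis that a fixed score has the same mean on its texts as on human texts. We determine how far better scores, more scores and better tests can improve this approach when the source may be any of $K$ given LLMs. Texts are i.i.d. on a finite space. A test must have level $\alpha$ whenever the two streams have equal mean scores, and we take $\alpha\le 1/(2K)$ in this summary.

Taken alone, LLM $i$ needs order $\ln(1/\alpha)/D_i$ rounds, where $D_i$ is its triangular discrimination from human text. Suppose we allow it $S_i$ times as long. For $\sum_iD_i\le1/2$, and up to time factors depending only on $K$, the worst-case number of scores needed is the least number of points meeting all the intervals $[D_i/S_i^2,\,S_iD_i]$. Hence, for fixed $K$, using $m<K$ scores costs a worst-case factor of order $\Lambda^{1/(3m)}$, where $\Lambda$ bounds $\max_iD_i/\min_iD_i$. For one score, $K\ge3$ and $\Lambda\ge20$, the cost is $\Theta(K^2\Lambda^{1/3})$ with absolute constants. If the human mean scores are known exactly, one score still has this cost, while two scores remove the dependence on $\Lambda$.

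## 1 Introduction

Platforms now receive text from many different language models. Some reveal themselves in almost every post, and others differ from human writers only in rare habits. Most detectors nevertheless summarize a text by one score (Mitchell et al., 2023; Bao et al., 2024).

Chen and Wang (2024) turn any such score into an anytime-valid test. If the mean scores of the two streams differ by $\Delta$, and score differences are bounded by $d_*$, their Proposition 1 bounds the expected rejection time by
$$
\mathcal O\Big(\frac{d_*^2}{\Delta^2}\ln\frac{d_*}{\alpha\Delta}+\frac{d_*^4}{\Delta^4}\Big).
$$
They assume that a score with a mean gap is available, evaluate each score against several LLMs, and suggest designing scores for sequential use.

Later work gives sharp rejection times once the null hypothesis or the payoff is fixed (Agrawal et al., 2026; Orabona, 2026). This leaves the design question open, because choosing the score also chooses the null hypothesis. A lower bound for the whole approach must survive every such choice.

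We prove bounds of this kind for i.i.d. texts on a finite space. The designer knows the human distribution and all $K$ candidate LLMs. She may choose any $m$ scores and any test that is valid whenever their means agree. Our results are as follows.

- **A rule for the number of scores.** Up to factors depending on $K$, a list of target rejection times can be guaranteed exactly when $m$ points meet an explicit family of intervals (Proposition 1). The lower bound assumes $\sum_iD_i\le1/2$.
- **The cost of one score.** For $K\ge3$, $\Lambda\ge20$ and $\alpha\le1/(2K)$, the worst-case slowdown is $\Theta(K^2\Lambda^{1/3})$ (Proposition 2). As $\alpha\to0$, the algorithm of Chen and Wang attains this order with a score that we construct.
- **A quadratic barrier.** One score always gives times of order $D_i^{-2}$, for fixed $K$ and $\alpha$. No smaller exponent can be guaranteed even with $K-1$ scores, whereas $K$ scores give $D_i^{-1}$ (Corollaries 1 and 2).
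- **The value of knowing the human means.** If validity is required only for the true human distribution, two scores give slowdown $\mathcal O(K^2)$ for $\alpha\le1/(2K)$, whatever $\Lambda$ is (Proposition 3).

The obstruction is a conflict between range and variance. To expose a rare habit, a score must be much larger on rare texts than its fluctuations on common ones. That large range then forces small bets against an LLM that differs on common texts.

## 2 Preliminaries

**Problem Setup.** Let $\mathcal X$ be a finite set of texts, and write $\mu(f)=\sum_x\mu(x)f(x)$ for a signed measure $\mu$. In round $t$ we see a human text $x_t\sim\rho^x$ and a text $y_t\sim\rho^y$ from the unknown source. All draws are independent.

An *instance* consists of a human distribution $P$ and LLM distributions $Q_1,\dots,Q_K\ne P$, with repetitions allowed. Let $\mathbb E_i$ denote expectation when $(\rho^x,\rho^y)=(P,Q_i)$. The *separation* of LLM $i$ is the triangular discrimination
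$$
D_i=\sum_x\frac{(Q_i(x)-P(x))^2}{Q_i(x)+P(x)}\in(0,2],
$$
with $0/0=0$. The *spread* of the instance is $\max_iD_i/\min_iD_i$.

**Sequential Tests of Mean Scores.** An *$m$-score detector* of level $\alpha\in(0,1)$ is a map $\Phi:\mathcal X\to\mathbb R^m$ and a possibly randomized stopping time $\tau$ such that
$$
\mathbb P_{\rho^x,\rho^y}(\tau<\infty)\le\alpha\qquad\text{whenever }\rho^x(\Phi)=\rho^y(\Phi).\tag{1}
$$
For $m=1$, this is the guarantee of Chen and Wang. Both $\Phi$ and $\tau$ may depend on the instance and on $\alpha$, and $\tau$ may inspect the full texts. A *calibrated* detector need only satisfy (1) for $\rho^x=P$.

**The Benchmark.** Every detector satisfying (1) has
$$
\mathbb E_i[\tau]\ge \ln(1/\alpha)/D_i\tag{2}
$$
(Appendix B). A score dedicated to LLM $i$ attains this order for $\alpha\le1/2$. We therefore define the worst-case *slowdown*
$$
R_\alpha(K,m,\Lambda)=\sup_{\text{instances}}\ \inf_{m\text{-score detectors}}\ \max_i\frac{D_i\,\mathbb E_i[\tau]}{\ln(1/\alpha)},
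$$
where the instances have $K$ LLMs and spread at most $\Lambda$.

**Sequential Hypothesis Testing by Betting.** For a score $\phi$, put $g_t=\phi(x_t)-\phi(y_t)$. If $|\phi|\le1$ and $|\theta|\le1/4$, the wealth $\prod_{s\le t}(1-\theta g_s)$ is a positive martingale whenever the means agree. By Ville's inequality, an average of such processes reaches $1/\alpha$ with probability at most $\alpha$.

## 3 Our Bounds

Give each LLM an allowed slowdown $S_i\ge1$, and set
$$
I_i=[\,D_i/S_i^2,\ S_iD_i\,].
$$
Let $N$ be the smallest size of a set of points that meets every $I_i$.

**Proposition 1.** *Fix $\alpha\in(0,1)$, $m\ge1$, separations $D_1,\dots,D_K$ and slowdowns $S_1,\dots,S_K\ge1$.*

*(a) If $m\ge N$, every instance with these separations has an $m$-score detector with*
$$
\mathbb E_i[\tau]\le48K^2\,\frac{S_i}{D_i}\ln\frac{3K}{2\alpha}\qquad\text{for all }i.
$$

*(b) If $m<N$ and $\sum_iD_i\le1/2$, there is an instance with these separations on which every $m$-score detector has*
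$$
\mathbb E_i[\tau]\ge\frac18\,\frac{S_i}{D_i}\ln\frac1\alpha\qquad\text{for some }i.
$$

**Remark 1.** Each point is the variance budget of one score with values in $[-1,1]$. Above $S_iD_i$, noise can hide LLM $i$. Below $D_i/S_i^2$, the available mean gap can be too small for the range. The instance in (b) depends only on the separations, so one instance is hard for all $m$ and all targets. Its likelihood ratios lie in $[1/3,3]$.

The factor $K^2$ in (a) cannot be reduced in general.

**Proposition 2.** *For $K\ge3$, $\Lambda\ge20$ and $\alpha\le1/(2K)$,*
$$
\frac{\lfloor K/3\rfloor^2}{110}\,\Lambda^{1/3}\le R_\alpha(K,1,\Lambda)\le96K^2\Lambda^{1/3}.
$$
*The lower bound uses three texts. It holds for every $\alpha\in(0,1)$, and also for calibrated detectors.*

*Moreover, every instance of spread at most $\Lambda$ has a score for which Algorithm 1 of Chen and Wang, with $d_t=2$, $\gamma=1/4$ and no time budget, satisfies*
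$$
\limsup_{\alpha\to0}\ \max_i\frac{D_i\,\mathbb E_i[\tau]}{\ln(1/\alpha)}\le48K^2\Lambda^{1/3}.
$$

**Remark 2.** In this regime, replacing Online Newton Step by any other test gains at most an absolute constant in the worst case. The rest of the loss comes from comparing a single mean.

**(Composite Hypotheses and Classifiers.)** The composite null of Chen and Wang contains every pair with equal means, so our lower bounds cover it for every tolerance $\epsilon$.

They also cover any test that reads texts only through a fixed, possibly randomized classifier with $m+1$ labels, even if validity is required only for $\rho^x=\rho^y$. To see this, let $\Phi$ list the probabilities of the first $m$ labels. Equal means then give equal label distributions, so (1) holds.

**(Known Human Means.)** The proof of Proposition 1(b) perturbs both streams. For $m\ge2$ this is unavoidable.

**Proposition 3.** *For every instance and every $\alpha\in(0,1)$, some calibrated two-score detector satisfies*
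$$
\mathbb E_i[\tau]\le\frac{8K^2}{D_i}\Big(\ln\frac K\alpha+2\Big)\qquad\text{for all }i.
$$

**Remark 3.** The second score dominates the square of the first. A small bet on it insures against extreme values of the first score. Pricing that bet uses its human mean, which a detector satisfying (1) cannot take on trust.

## 4 Consequences

**A Common Slowdown.** We first allow every LLM the same factor.

**Corollary 1.** *Let $\Lambda\ge1$ and $\alpha\le1/(2K)$. For $1\le m<K$,*
$$
\tfrac18\Lambda^{1/(3m)}\le R_\alpha(K,m,\Lambda)\le96K^2\Lambda^{1/(3m)}.
$$
*For $m\ge K$, we have $1\le R_\alpha(K,m,\Lambda)\le96$.*

*Proof.* Note that $\ln(3K/(2\alpha))\le2\ln(1/\alpha)$. If all $S_i$ equal $S=\Lambda^{1/(3m)}$, the points $S^{3j-2}\min_iD_i$, for $j=1,\dots,m$, meet every $I_i$. Proposition 1(a) gives the upper bound.

For the lower bound, take $D_i=\Lambda^{-\min(i-1,m)/m}/(2K)$. If all $S_i$ equal $S$ with $1\le S<\Lambda^{1/(3m)}$, the first $m+1$ intervals are disjoint. Apply Proposition 1(b) and let $S$ increase to $\Lambda^{1/(3m)}$. The case $\Lambda=1$ follows from (2).

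For $m\ge K$, use (2) and bound (3) of Appendix D with groups of size one. ∎

**Polynomial Rejection Times.** We next drop the bound on the spread.

**Corollary 2.** *Every instance has a one-score detector with $\mathbb E_i[\tau]\le96K^2D_i^{-2}\ln(3K/(2\alpha))$ for all $i$. Conversely, fix $m\ge1$, $A\ge1$ and $p\in[1,2)$. There is an instance with $m+1$ LLMs on which every $m$-score detector has $\mathbb E_i[\tau]\ge AD_i^{-p}\ln(1/\alpha)$ for some $i$.*

*Proof.* With $S_i=2/D_i$, every $I_i$ contains $2$, so Proposition 1(a) applies. With $S_i=8AD_i^{1-p}$, the right endpoint of $I_i$ is $8AD_i^{2-p}$, which tends to zero with $D_i$. We can therefore choose $m+1$ separations in turn so that their intervals are disjoint and their sum is at most $1/2$. Apply Proposition 1(b). ∎

**Remark 4.** In this instance $D_i$ equals the total variation distance between $P$ and $Q_i$. That is the largest possible value of $\Delta/d_*$ when $d_*$ is the range of the score. Each LLM alone can be detected in time inversely proportional to this distance. Yet with fewer scores than LLMs, the exponent $2$ in the leading term of Chen and Wang's bound cannot be lowered.

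## 5 Conclusion

For tests of fixed mean scores, the number of scores needed is governed by how widely the candidate LLMs vary in difficulty. We determined the worst-case slowdown up to absolute constants for one score (when $K\ge3$, $\Lambda\ge20$ and $\alpha\le1/(2K)$), and its exponent in the spread for every number of scores.

We have not determined the optimal dependence on $K$ for $2\le m<K$. Our upper bounds are existence results that use the true distributions, and they do not address learning the scores from data. Our lower bounds do not cover tests that keep learning new scores and are valid only when $\rho^x=\rho^y$.

## References

- S. Agrawal, A. Ram and A. Ramdas (2026). On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.
- K. Ball (1991). The plank problem for symmetric bodies. *Invent. Math.* 104, 535–543.
- G. Bao, Y. Zhao, Z. Teng, L. Yang and Y. Zhang (2024). Fast-DetectGPT. *ICLR*.
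- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- C. Chen and J.-K. Wang (2024). Online detection of LLM-generated texts via sequential hypothesis testing by betting. arXiv:2410.22318.
- A. Das and D. Gupta (2026). Identifying intelligent processes via online sequential testing. arXiv:2609.26193.
- M. Dubois, F. Yvon and P. Piantanida (2024). MOSAIC: multiple observers spotting AI content. arXiv:2409.07615.
- E. Mitchell, Y. Lee, A. Khazatsky, C. Manning and C. Finn (2023). DetectGPT. *ICML*.
- F. Orabona (2026). Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization. arXiv:2610.25821.
- A. Pensia, V. Jog and P.-L. Loh (2023). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765.
- A. Ramdas (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
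- S. Shekhar and A. Ramdas (2023). Nonparametric two-sample testing by betting. arXiv:2112.09162.
- A. T. Suresh (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*.
- W. Verreault (2022). Plank theorems and their applications: a survey. arXiv:2203.05540.
- A. Wald (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.* 16.

## A More Related Works

### A.1 Detecting Machine-Generated Texts

Dubois et al. (2024) combine several scoring models to gain robustness across generators. Das and Gupta (2026) identify an LLM from a known list, and express the choice among given probes as a set cover problem. Our scores range over all functions of a text, and our covering condition involves only the separations and the target times.

### A.2 Hypothesis Testing

Agrawal et al. (2026) bound stopping times from below for general fixed nulls, with matching tests under further conditions. We need only the classical change of measure, which goes back to Wald (1945). Our contribution is to find instances that stay close to the null for every choice of scores. For the smaller null $\rho^x=\rho^y$, Shekhar and Ramdas (2023) learn the payoff online, and Ramdas (2026) attains the optimal growth rate.

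The closest work in spirit is Pensia et al. (2023), on testing from quantized samples. They show that two hypotheses incur at most a logarithmic loss, and that $M$ hypotheses can require $\Omega(M)$ samples. They also treat a quantizer shared by all samples, and record the quadratic loss of Scheffé's test. For one pair of distributions, a better statistic avoids that quadratic loss. Corollary 2 gives instances where no choice of $m$ scores does. We know of no earlier version of the interval rule or of the exponent $1/(3m)$.

We borrow three further tools. Ball's (1991) plank theorem prevents cancellation between scores. The statistic $(Q-P)/(Q+P)$ appears in robust testing (Suresh, 2021). The quadratic correction in Appendix F follows an idea of Catoni (2012).

## B Two Standard Bounds on the Rejection Time

**Lemma 1.** *If $\mathbb P_{P',Q'}(\tau<\infty)\le\alpha$ and $\mathrm{KL}(P\|P')+\mathrm{KL}(Q_i\|Q')\le c$ with $0<c<\infty$, then $\mathbb E_i[\tau]\ge\ln(1/\alpha)/c$.*

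*Proof.* Assume $\mathbb E_i[\tau]<\infty$. Let $L_t$ be the log-likelihood ratio of $(P,Q_i)$ to $(P',Q')$ after $t$ rounds. Change of measure, Jensen's inequality and Wald's identity give
$$
\alpha\ge\mathbb E_i[e^{-L_\tau}]\ge e^{-\mathbb E_i[L_\tau]}\ge e^{-c\,\mathbb E_i[\tau]}.\qquad∎
$$

We use the inequality $\mathrm{KL}(\mu\|\mu')\le\sum_x(\mu(x)-\mu'(x))^2/\mu'(x)$. With $P'=Q'=(P+Q_i)/2$, it allows $c=D_i$, which proves (2).

**Lemma 2.** *Let $F_1,\dots,F_K$ be positive functions of $(x,y)$ with mean one under every null pair. Let $\tau$ be the first $t$ with $K^{-1}\sum_i\prod_{s\le t}F_i(x_s,y_s)\ge1/\alpha$. Then $\tau$ has level $\alpha$. If $\ln F_i\ge\ell$ for a function $\ell\le b$ with $\mathbb E_i[\ell]\ge\omega>0$, then $\mathbb E_i[\tau]\le(\ln(K/\alpha)+b)/\omega$.*

*Proof.* Ville's inequality gives the level. Let $\tau'\ge\tau$ be the first time the partial sums of $\ell$ reach $\ln(K/\alpha)$. The sum at $\tau'\wedge T$ is at most $\ln(K/\alpha)+b$. Apply Wald's identity and let $T\to\infty$. ∎

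## C Lower Bound on the Log-Wealth of a Shared Score

We use the following matrix form of the plank theorem.

**Lemma 3** (Ball, 1991; see Verreault, 2022, Lemma 3.7, with equal weights)**.** *If a real $k\times k$ matrix $(a_{ij})$ has ones on its diagonal, there is $\lambda\in\mathbb R^k$ with $\sum_j\lambda_j^2\le1/k$ and $|\sum_ja_{ij}\lambda_j|\ge1/k$ for all $i$.*

Put $\nu_i=Q_i-P$ and $\psi_i=\nu_i/(Q_i+P)$. Then
$$
|\psi_i|\le1,\qquad\nu_i(\psi_i)=D_i,\qquad P(\psi_i^2)\le D_i.
$$

**Lemma 4.** *For any $k$ LLMs and any $v>0$, there are a score $\phi:\mathcal X\to[-1,1]$ and bets $|\theta_i|\le1/4$ such that, for each of these LLMs,*
$$
\mathbb E_i\ln\big(1-\theta_i(\phi(x)-\phi(y))\big)\ge\frac{D_i}{48k^2M_i},\qquad M_i=\max\Big\{\frac v{D_i},\sqrt{\frac{D_i}v}\Big\}.
$$

*Proof.* **1. A Common Envelope.** Define
$$
f_i=\min\{1,\sqrt{v/D_i}\}\,\psi_i,\qquad h=\Big(\frac1k\sum_jf_j^2\Big)^{1/2}.
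$$
Then $h\le1$ and $P(h^2)\le v$. Enlarge each $f_i$ to
$$
\chi_i=\operatorname{sign}(\nu_i)\max\{|f_i|,h\},\qquad G_i=\nu_i(\chi_i).
$$
This gives both
$$
G_i\ge\min\{D_i,\sqrt{vD_i}\}\qquad\text{and}\qquad G_i\ge|\nu_i|(h).
$$
The second inequality implies $Q_i(h^2)\le P(h^2)+|\nu_i|(h)\le v+G_i$. Thus an LLM that inflates the variance also offers a larger gap.

**2. The Score.** Apply Lemma 3 to $a_{ij}=\nu_i(\chi_j)/G_i$, and set $\phi=\sum_j\lambda_j\chi_j$. Then $|\nu_i(\phi)|\ge G_i/k$. By Cauchy–Schwarz,
$$
\phi^2\le\frac1k\sum_j\chi_j^2\le\min\{1,2h^2\}.
$$
Hence $g=\phi(x)-\phi(y)$ satisfies
$$
\mathbb E_i[g^2]\le2P(\phi^2)+2Q_i(\phi^2)\le8v+4G_i=:V_i.
$$

**3. The Bet.** Let $\theta_i$ have the sign of $\nu_i(\phi)$ and magnitude $G_i/(2kV_i)\le1/8$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$
\mathbb E_i\ln(1-\theta_ig)\ge\frac{G_i^2}{4k^2V_i}=\frac1{k^2}\Big(\frac{32v}{G_i^2}+\frac{16}{G_i}\Big)^{-1}.
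$$
Finally, $M_i\ge1$ and the first bound on $G_i$ give $v/G_i^2\le M_i/D_i$ and $1/G_i\le M_i/D_i$. ∎

## D Proof of Proposition 1

**1. The Upper Bound.** Split the LLMs into $N$ groups so that the intervals in each group share a point $v$. Apply Lemma 4 to each group with its point. The condition $v\in I_i$ is exactly $M_i\le S_i$.

Now use Lemma 2 with $F_i=1-\theta_i(\phi(x)-\phi(y))$, where $\phi$ is the score of the group containing $i$. Take $\ell=\ln F_i$ and $b=\ln(3/2)$. If that group has $k\le K$ members, then
$$
\mathbb E_i[\tau]\le48k^2\frac{S_i}{D_i}\ln\frac{3K}{2\alpha}.\tag{3}
$$
This proves (a). The same argument applies to any partition whose groups each share a point, with one score per group.

**2. The Hard Instance.** Use texts $l^+$ and $l^-$ for $l=1,\dots,K$, with
$$
P(l^+)=D_l/2,\qquad P(l^-)=3D_l/2.
$$
One further text carries any remaining mass. Let $Q_i$ swap the masses of $i^+$ and $i^-$. Writing $e_l=\delta_{l^+}-\delta_{l^-}$, we have $Q_i-P=D_ie_i$, and the separation of $Q_i$ is $D_i$.

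If some $S_i<2$, then (b) follows from (2). Assume from now on that all $S_i\ge2$.

**3. Disjoint Intervals.** We use the classical greedy argument. Select the interval with the smallest right endpoint, delete all intervals containing that endpoint, and repeat. The selected intervals are disjoint, and their right endpoints meet every $I_i$. So at least $N\ge m+1$ are selected.

Relabel $m+1$ of them as $1,\dots,m+1$ from right to left. Then
$$
\frac{D_{j+1}S_j^2}{D_j}<\frac1{S_{j+1}},\qquad j=1,\dots,m.\tag{4}
$$
All indices below lie in $\{1,\dots,m+1\}$.

**4. A Direction That the Scores Miss.** Fix any $\Phi:\mathcal X\to\mathbb R^m$. The $m+1$ vectors $e_l(\Phi)$ are linearly dependent, so $\sum_lc_le_l(\Phi)=0$ for some $c\ne0$.

Set $w_1=1$ and $w_{j+1}=w_j/S_j$. Choose $i$ to maximize $|c_i|/w_i$, and rescale $c$ so that $c_i=D_i$. Then $|c_l|\le D_iw_l/w_i$ for all $l$. For $l>i$,
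$$
|c_l|\le\frac{D_i}{S_i\cdots S_{l-1}}\le\frac{D_i}{S_i}\,2^{-(l-i-1)}.
$$
For $l<i$, inequality (4) gives
$$
\frac{c_l^2}{D_l}\le D_i\prod_{j=l}^{i-1}\frac{D_{j+1}S_j^2}{D_j}\le\frac{D_i}{S_{l+1}\cdots S_i}\le\frac{D_i}{S_i}\,2^{-(i-l-1)}.
$$
Summing the two geometric series,
$$
\sum_{l\ne i}\min\{|c_l|,\,c_l^2/D_l\}\le4D_i/S_i.\tag{5}
$$

**5. A Nearby Null Pair.** Let $\sigma=\sum_{l\ne i}c_le_l$. Its positive and negative parts $\sigma_+,\sigma_-$ have the same total mass $s$. Define the distributions
$$
P'=\frac{P+\sigma_-}{1+s},\qquad Q'=\frac{Q_i+\sigma_+}{1+s}.
$$
Their difference is proportional to $\sum_lc_le_l$, so $P'(\Phi)=Q'(\Phi)$.

We have $\ln(1+s)\le s$, and $z-\ln(1+z)\le\min\{z,z^2/2\}$ for $z\ge0$. Summing over the support of $\sigma_+$ therefore gives
$$
\mathrm{KL}(Q_i\|Q')=\ln(1+s)-\sum_xQ_i(x)\ln\Big(1+\frac{\sigma_+(x)}{Q_i(x)}\Big)\le\sum_x\min\Big\{\sigma_+(x),\frac{\sigma_+(x)^2}{2Q_i(x)}\Big\}.
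$$
The same bound holds for $\mathrm{KL}(P\|P')$ with $P$ and $\sigma_-$.

For $l\ne i$, both $l^+$ and $l^-$ have mass at least $D_l/2$ under $P$ and $Q_i$. Each thus contributes at most $\min\{|c_l|,c_l^2/D_l\}$ to the sum of the two bounds. By (5),
$$
\mathrm{KL}(P\|P')+\mathrm{KL}(Q_i\|Q')\le8D_i/S_i.
$$
Lemma 1 proves (b). ∎

## E Proof of Proposition 2

The upper bound on $R_\alpha$ is part of Corollary 1.

**1. The Hard Instance.** Put $n=\lfloor K/3\rfloor$ and $r=(20/\Lambda)^{1/3}\le1$. On $\mathcal X=\{o,a,b\}$, let $P(a)=1/4$ and $P(b)=r^3/8$, with the remaining mass on $o$. For $|s|\le1/8$ and $0\le u\le1/8$, define
$$
Q_{s,u}=P+s(\delta_a-\delta_o)+u(\delta_b-\delta_o).
$$
These distributions satisfy $Q_{s,u}(a)\ge1/8$ and $Q_{s,u}(o)\ge3/8$. For $j=0,\dots,n-1$, include the following LLMs.

- *Easy LLMs:* $s=\pm1/8$ and $u=u_j:=\frac r8(j/n)^2$.
- *Hard LLMs:* $u=r^3/8$ and $s=s_j:=\frac{r^2}8\big(\frac{2j+1}n-1\big)$.

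Repeat one of these $3n$ LLMs to reach $K$.

The text $a$ alone gives each easy LLM separation at least $(1/64)/(5/8)=1/40$. The text $b$ gives each hard LLM separation at least $r^3/24$. Every separation is at most $\sum_x|Q_{s,u}(x)-P(x)|\le1/2$. The spread is therefore at most $20/r^3=\Lambda$.

**2. A Nearby Null Pair.** For any score $\phi$, the linear map $(s,u)\mapsto Q_{s,u}(\phi)-P(\phi)$ vanishes along some nonzero direction $(s,u)$ with $u\ge0$.

*Case $u\le r|s|$.* Rescale so that $|s|=1/8$ and $0\le u\le r/8$. Choose $j$ with $0\le\sqrt u-\sqrt{u_j}\le\sqrt{r/8}/n$. Both $Q_{s,u}(b)$ and $Q_{s,u}(o)$ are at least $u$. For $u>0$, it follows that
$$
\mathrm{KL}(Q_{s,u_j}\|Q_{s,u})\le\frac{2(u-u_j)^2}u\le8(\sqrt u-\sqrt{u_j})^2\le\frac r{n^2}.
$$
For $u=0$, the divergence is zero.

*Case $u>r|s|$.* Rescale so that $u=r^3/8$ and $|s|\le r^2/8$. Choose $j$ with $|s-s_j|\le r^2/(8n)$. Then
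$$
\mathrm{KL}(Q_{s_j,u}\|Q_{s,u})\le\Big(8+\frac83\Big)\frac{r^4}{64n^2}=\frac{r^4}{6n^2}.
$$

In both cases $(P,Q_{s,u})$ is a null pair whose human distribution is $P$. Lemma 1 thus applies even to calibrated detectors. For the selected LLM it gives
$$
\frac{D_i\,\mathbb E_i[\tau]}{\ln(1/\alpha)}\ge\min\Big\{\frac{n^2}{40r},\frac{n^2}{4r}\Big\}\ge\frac{n^2\Lambda^{1/3}}{110}.
$$

**3. Expected Rejection Time of Online Newton Step.** Take the score of Lemma 4 with $k=K$ and $v=\Lambda^{1/3}\min_iD_i$. Then $M_i\le\Lambda^{1/3}$, so the bet $\theta_i$ has expected log-growth at least $\omega_i=D_i/(48K^2\Lambda^{1/3})$.

With $d_t=2$ and $\gamma=1/4$, Lemma 3 of Chen and Wang (2024) shows that the wealth of their algorithm satisfies
$$
\ln W_t\ge\sum_{s\le t}\ln(1-\theta g_s)-2\ln(1+16t)-1\qquad\text{for all }|\theta|\le1/4.
$$
Also $W_{\tau\wedge T}\le3/(2\alpha)$. Put $n_T=\mathbb E_i[\tau\wedge T]$. Wald's identity and Jensen's inequality give
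$$
\omega_in_T\le\ln\frac3{2\alpha}+2\ln(1+16n_T)+1.
$$
So $n_T$ is bounded in $T$, and $\mathbb E_i[\tau]$ satisfies the same inequality. Hence $\limsup_{\alpha\to0}\mathbb E_i[\tau]/\ln(1/\alpha)\le1/\omega_i$. ∎

## F Proof of Proposition 3

**1. The Two Scores.** With $\nu_j,\psi_j$ as in Appendix C, now set
$$
f_j=\psi_j/\sqrt{D_j},\qquad h=\Big(\frac1K\sum_jf_j^2\Big)^{1/2}.
$$
Then $P(h^2)\le1$. Define
$$
\beta_i=\frac{\sqrt{D_i}}{4K}<\frac12,\qquad B_i=\{\beta_ih\le3/2\},\qquad G_i=\nu_i(f_i\mathbf 1_{B_i})\ge0.
$$
Apply Lemma 3 with $a_{ij}=\nu_i(f_j\mathbf 1_{B_i})/G_i$, using a row of the identity matrix when $G_i=0$. The score $\phi=\sum_j\lambda_jf_j$ satisfies
$$
|\phi|\le h,\qquad|\nu_i(\phi\mathbf 1_{B_i})|\ge G_i/K\quad\text{for all }i.
$$
We take $\Phi=(\phi,h^2)$.

**2. Level-$\alpha$ Sequential Test.** Choose $\theta_i=\pm\beta_i$ so that $\theta_i\nu_i(\phi\mathbf 1_{B_i})\ge0$. Put
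$$
Z_i=\theta_i\phi+\beta_i^2h^2,\qquad F_i(y)=\frac{1+Z_i(y)}{1+P(Z_i)}.
$$
We have $1+Z_i\ge1-\beta_ih+\beta_i^2h^2\ge3/4$. So $F_i$ is positive, and it has mean one whenever $\rho^y(\Phi)=P(\Phi)$. Lemma 2 gives a calibrated detector of level $\alpha$.

**3. Expected Rejection Time.** Fix $i$ and drop the subscript. On $B$, use $1+z+z^2\ge e^z$ for $|z|\le3/2$, with $z=\theta\phi$. On $B^c$, use $1+Z\ge7/4>e^{1/2}$. Together these give
$$
\ln F\ge\ell:=\theta\phi\mathbf 1_B+\tfrac12\mathbf 1_{B^c}-P(Z).
$$
Since $-P(Z)\le\beta P(h)\le\beta$, we have $\ell\le2$. Its mean under $Q$ is
$$
Q(\ell)=\theta\nu(\phi\mathbf 1_B)+\tfrac12Q(B^c)-\theta P(\phi\mathbf 1_{B^c})-\beta^2P(h^2).
$$
As $\beta h>3/2$ on $B^c$,
$$
|\theta P(\phi\mathbf 1_{B^c})|\le\tfrac23\beta^2,\qquad P(B^c)\le\tfrac49\beta^2.
$$
The pointwise bound $\nu^2/(P+Q)\le P+Q$ gives $\sqrt D\,G\ge D-P(B^c)-Q(B^c)$. Therefore
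$$
\theta\nu(\phi\mathbf 1_B)\ge\frac{\sqrt D\,G}{4K^2}\ge4\beta^2-\tfrac19\beta^2-\tfrac14Q(B^c).
$$
Combining these estimates,
$$
Q(\ell)\ge\Big(4-\frac19-\frac23-1\Big)\beta^2\ge2\beta^2=\frac D{8K^2}.
$$
Lemma 2 with $b=2$ completes the proof. ∎
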